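# Deterministic POMDPs with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet proved that policy existence is NP-complete for POMDPs of polynomial diameter whose actions and observations are deterministic. We remove the assumption on observations and determine, for every finite model of sensor noise, whether the theorem survives. The problem is always NP-complete or PSPACE-complete, and an explicit condition on the sensor decides which. The condition differs for worst-case cost, expected cost, and success with probability arbitrarily close to one. Our NP bounds also weaken the diameter assumption, and cover models whose plans have super-polynomial length. We complete the picture with the corresponding classification for stochastic actions.

## 1 Introduction

An agent that cannot see the state of its environment has to plan over beliefs, and this is expensive. For Partially Observable Markov Decision Processes (POMDPs), deciding whether a goal can be reached with probability one is EXPTIME-complete [2, 7]. Deciding whether it can be reached with probability arbitrarily close to one is undecidable [11].

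Deterministic POMDPs (DET-POMDPs), introduced by Littman [13], confine the uncertainty to the initial state. Policy existence for them is PSPACE-complete. Bonet [4] showed that it drops to NP-complete when the model has *polynomial diameter*. His proof rests on the fact that deterministic observations cut a belief into disjoint pieces.

Real sensors lose readings and make mistakes. The pieces may then overlap, infinitely many beliefs may be reachable, and a good policy may have to repeat a test an unbounded number of times. It is therefore unclear whether membership in NP tolerates noise.

Several later works come close to this question. Besse and Chaib-draa [3] introduced models with deterministic actions and noisy observations under the name quasi-deterministic POMDPs. Fijalkow et al. [9] approximate reachability values, in triply exponential time, for a class that contains them. For the related multi-environment MDPs [15], reaching the goal with probability one, or arbitrarily close to one, is PSPACE-complete [8, 17]. Bovy et al. [5] give NP and PSPACE results for several observation models over a finite horizon, and Vessaire et al. [18] give further complexity bounds for DET-POMDPs. To our knowledge, the sensors for which Bonet's theorem holds have not been identified.

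We identify them exactly. With deterministic actions, the worst-case problem stays in NP when the maximal sets of signals that an observation can confuse are disjoint. For expected cost, one-sided errors must also be absent. Every other sensor makes the respective problem PSPACE-complete. We also treat success with probability close to one, and stochastic actions. Our NP bounds for deterministic actions use a weaker notion of diameter, so that one theorem contains both NP results of [4].

Sect. 2 illustrates the classification and Sect. 3 fixes the model. Sect. 4 develops a decomposition of solvable beliefs, from which Sect. 5 derives the complexity results. Sect. 6 concludes.

## 2 Examples

The following sensors arise when the tests in diagnosis or Mastermind problems are allowed to be imperfect.

**Exact.** A binary test always gives the right answer, as in [4].

**Dropouts.** The test gives either the right answer or no reading.

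**Symmetric Errors.** The answer is flipped with probability $0<\varepsilon<1/2$.

**False Negatives.** A positive case may be missed, but a negative case is never reported as positive.

**Off by One.** A count in $\{0,1,2\}$ is reported either correctly or as one too large.

For models of polynomial diameter, policy existence is complete for the classes below. The criteria are defined in Sect. 3.1. The first three columns assume deterministic actions, and the last two allow stochastic ones.

| Sensor | minmax | minexp | limit | minmax, stoch. | minexp, stoch. |
|---|---|---|---|---|---|
| Exact | NP | NP | NP | EXPTIME | EXPTIME |
| Dropouts | NP | NP | NP | PSPACE | EXPTIME |
| Symmetric errors | NP | NP | PSPACE† | NP | PSPACE |
| False negatives | NP | PSPACE | PSPACE† | PSPACE | EXPTIME |
| Off by one | PSPACE | PSPACE | PSPACE | EXPTIME | EXPTIME |

The entries marked † become NP when the diameter bound holds from every set of states.

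## 3 Model and Variants

A model consists of:

- a set $S$ of $n$ states, an initial distribution $b_0$, and goal states $T\subseteq S$;
- a finite set $A$ of actions, and the sets $A_i\subseteq A$ of actions applicable at each state $i$;
- transition probabilities, and positive costs $c(i,a)$ for $i\notin T$;
- a *sensor* $W$, which is a stochastic matrix with rows indexed by a finite set $X$ of *signals* and columns indexed by a finite set $O$ of observations;
- a signal function $s:S\times A\to X$.

When action $a$ leads to state $j$, that state *emits* the signal $s(j,a)$, and the agent receives an independent sample from the corresponding row of $W$. At a goal, every action is applicable, costs nothing and leaves the state unchanged. Models are flat, that is, given by explicit tables with rational entries.

Every POMDP has this form, with $X=S\times A$. The DET-POMDPs are the models with deterministic actions whose sensor is an identity matrix.

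The *range* of a signal $x$ and the *cell* of an observation $o$ are
$$O_x=\{o: W(x,o)>0\},\qquad X_o=\{x: W(x,o)>0\}.$$
We discard observations with empty cells. An observation with $X_o=X$ is a *blank*. The sensor is

- *separated* if any two inclusion-maximal cells are equal or disjoint;
- *unnested* if $O_x\subseteq O_{x'}$ implies $O_x=O_{x'}$;
- *strongly unnested* if $O_x\subseteq O_{x'}$ implies $W(x,\cdot)=W(x',\cdot)$;
- *full* if all its entries are positive.

Identity matrices are separated and strongly unnested.

### 3.1 Criteria

A policy maps finite sequences of observations to actions. A run that uses an inapplicable action *fails*: it never reaches the goal and has infinite cost. A set $B\subseteq S\setminus T$ is *solvable*

- under **minmax** if some policy reaches $T$ from every state of $B$ within a bounded number of steps;
- under **minexp** if some policy reaches $T$ from every state of $B$ in finite expected time;
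- under **limit** if, for each $\varepsilon>0$, some policy reaches $T$ from every state of $B$ with probability at least $1-\varepsilon$.

Since $B$ is finite, it is equivalent to draw the initial state from any fixed distribution with support $B$. The empty set is solvable, and so is every subset of a solvable set.

The problem PEF (policy existence for flat models) asks whether $\sup(b_0)\setminus T$ is solvable, where $\sup$ denotes the support. Under minmax and minexp this means that a policy of finite worst-case or expected cost exists, as in [4]. Such a policy only uses actions that are applicable at every state the agent considers possible.

### 3.2 Belief Dynamics and Diameter

Let $a$ be applicable at every state of $b\subseteq S$. Write $b_a$ for the set of possible successors, and put
$$b_a^o=\{j\in b_a: s(j,a)\in X_o\}.$$
The *support graph* has an edge from $b$ to each nonempty $b_a^o$. A support is *reachable* if there is a path to it from $\sup(b_0)$.

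The *diameter* is the least $d$ with the following property: whenever $b$ is reachable and has a path to $b'$ with $|b'|=|b|$, it has one of length at most $d$. This is the definition of [4] for set-valued beliefs. A bound on the diameter for distribution-valued beliefs implies the same bound here.

### 3.3 Deterministic Actions and Compressed Diameter

Suppose that actions are deterministic. Write $i\cdot w$ for the state reached from $i$ by a word $w\in A^*$, and similarly $B\cdot w$ for sets. A word is *applicable* at $B$ if it can be executed from each state of $B$.

A *live set* is a nonempty subset of $S\setminus T$. It is *reachable* if it equals $b\setminus T$ for a reachable support $b$. Put $B[a,o]=B_a^o\setminus T$. Because goals are absorbing, every nonempty $B[a,o]$ is reachable when $B$ is.

An action $a$ applicable at a live set $B$ is *lossless* at $B$ if $|B[a,o]|=|B|$ for some $o$. In that case $a$ is injective on $B$, and $B\cdot a=B[a,o]$ is live. Otherwise $a$ is *lossy*, and all sets $B[a,o]$ are smaller than $B$. A word $w$ is lossless at $B$ if each letter is lossless at the set to which it is applied. We then write $B\leadsto B\cdot w$. This relation is reflexive and transitive.

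A *straight-line program* is a list of words, each a letter or the concatenation of two earlier ones. The *size* of a word is the length of a shortest program ending in it, and the empty word has size zero. A word of length $\ell$ has size at most $2\ell$, and its size may be exponentially smaller.

A *shortcut* from $B$ to $C$ is any word $w$ applicable at $B$ with $B\cdot w=C$. It need not be lossless. The *compressed diameter* is the least $D$ such that there is a shortcut of size at most $D$ whenever $B$ is reachable and $B\leadsto C$. The *uniform compressed diameter* is defined in the same way, with $B$ ranging over all live sets.

**Lemma 1.** *Let a model have diameter $d$.*

*(a) If a reachable support $b$ has a path to $b'$, it has one of length less than $n(d+1)$. This also holds for stochastic actions.*

*(b) If actions are deterministic, the compressed diameter is at most $2n(d+1)$.*

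*Proof.* On a shortest path, supports of equal cardinality are at most $d$ steps apart. Each of the $n$ cardinalities therefore occurs at most $d+1$ times, which gives (a).

For (b), let $b$ be reachable, $B=b\setminus T$ and $B\leadsto C$. Then $b$ has a path to some $b'$ with $b'\setminus T=C$. Shorten this path using (a). The number of non-goal states never increases along it and is the same at both ends. Hence its actions form a lossless word from $B$ to $C$. □

## 4 AND/OR Decomposition

Actions are deterministic throughout this section. We show that a solvable set always reduces to smaller ones, either by a lossy action or by repeating an experiment. Learning a hidden state by staying in a cycle is an idea of Raskin and Sankur [15], developed further in [8, 9].

Say that a signal $x$ *refutes* a signal $x'$

- never, under minmax;
- when $O_x\not\subseteq O_{x'}$, under minexp;
- when $W(x,\cdot)\ne W(x',\cdot)$, under limit.

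For $w$ applicable at $\{i,j\}$, state $i$ *refutes $j$ along $w$* if $w$ has a prefix $ua$ such that $s(i\cdot ua,a)$ refutes $s(j\cdot ua,a)$.

A *cycle* at a live set $C$ is a word $w$ applicable at $C$ with $C\cdot w=C$. It permutes $C$. For $i\in C$ define
$$K_i(C)=\{j\in C: i\text{ refutes } j\text{ along no lossless cycle at } C\}.$$
Note that $i\in K_i(C)$.

**Lemma 2.** *Under each criterion, any of the following makes a live set $C$ solvable.*

*(a) Some word $w$ is applicable at $C$ and $(C\cdot w)\setminus T$ is solvable.*

*(b) Some action $a$ is applicable at $C$ and every $C[a,o]$ is solvable.*

*(c) There are solvable sets $K_i\subseteq C$, for $i\in C$, such that $i$ refutes each $j\in C\setminus K_i$ along some cycle at $C$.*

*Proof.* For (a) and (b), execute the word or action and continue with a policy for the resulting set. Under minmax, (c) forces $K_i=C$ and there is nothing to prove.

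For the other criteria, raise each cycle in (c) to a positive power that fixes $C$ pointwise, and concatenate the results. The resulting word $z$ fixes $C$ pointwise, and $i$ refutes $j$ along $z$ whenever $j\notin K_i$. The agent repeats $z$. If the true state is $i$, the observation sequences of the repetitions are independent and have a common law $\mu_i$, which is a product of rows of $W$.

Under minexp, for each $j\notin K_i$, every repetition has a fixed positive probability of producing a sequence that is impossible from $j$. So after finite expected time, all states compatible with the observations lie in $K_i$. The agent stops repeating as soon as they all lie in some $K_k$, and runs the policy for $K_k$. The true state is always compatible, so the total expected time is finite.

Under limit, $\mu_k\neq\mu_i$ whenever $i\notin K_k$. After $N$ repetitions the agent picks $k$ with $\mu_k$ closest to the empirical law. With probability tending to one as $N\to\infty$, we have $\mu_k=\mu_i$ and hence $i\in K_k$. The agent then runs a policy for $K_k$ with small failure probability. □

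**Theorem 3.** *Under each criterion, a live set $B$ is solvable if and only if there is a set $C$ with $B\leadsto C$ such that*

*(I) some action $a$ is lossy at $C$ and every $C[a,o]$ is solvable, or*

*(II) for every $i\in C$, the set $K_i(C)$ is solvable and different from $C$.*

*Proof.* Sufficiency follows from Lemma 2.

Let $B$ be solvable. Among the solvable sets $C$ with $B\leadsto C$, choose one for which
$$\mathcal F=\{E: E\text{ is solvable and } C\leadsto E\}$$
has the fewest members. Then $E\leadsto C$ for every $E\in\mathcal F$, since otherwise $E$ would be a better choice.

Suppose that (I) fails at every member of $\mathcal F$ and that (II) fails at $C$. All subsets of $C$ are solvable, so there is an $i\in C$ with $K_i(C)=C$.

Call an action $a$ *safe* at $E$ if it is applicable and every $E[a,o]$ is solvable. A safe action at $E\in\mathcal F$ is lossless, because (I) fails, and it takes $E$ to a member of $\mathcal F$. Call a word *safe* if its letters are successively safe starting from $C$. We obtain:

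$(*)$ *Every safe word $w$ is a prefix of a lossless cycle at $C$. In particular, $C\cdot w$ avoids $T$.*

Start from the uniform distribution on $C$. We contradict the solvability of $C$ under each criterion. Under minmax and minexp, a solving policy always uses an action that is safe at the current support, since its continuation solves each possible successor.

*Minmax.* Answer each action with an observation that witnesses its losslessness. By induction, the word $w$ played so far is safe and the support is $C\cdot w$. By $(*)$ there are arbitrarily long runs outside $T$, a contradiction.

*Minexp.* Consider the runs that start in $i$. Suppose that the word $w$ played so far is safe and the support is $C\cdot w$. The next action $a$ is safe. By $(*)$ and $K_i(C)=C$, each observation that $i\cdot wa$ can produce is possible at every state of $C\cdot wa$. The support thus becomes $C\cdot wa$. By induction these runs never enter $T$, a contradiction.

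*Limit.* Fix any policy. While the word $w$ played is safe, $(*)$ and $K_i(C)=C$ show that all initial states give the same law for each observation. The posterior thus stays uniform on $C\cdot w$, and the run cannot enter $T$ before its first unsafe action.

Let $a$ be unsafe at $E$. Then $a$ is inapplicable somewhere in $E$, or it leads with positive probability to an unsolvable set. So from the uniform distribution on $E$, all policies that begin with $a$ succeed with probability at most $1-\delta$, for some $\delta>0$. One $\delta$ works for the finitely many pairs $(E,a)$. Conditioning on the history at the first unsafe action bounds the success probability from $C$ by $1-\delta$, a contradiction. □

The cycles that define $K_i(C)$ may be long. We cannot just replace parts of them by shortcuts, because a shortcut may permute the states differently. The next lemma handles this with the classical device of Schreier generators.

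**Lemma 4.** *Suppose that whenever $C\leadsto E\leadsto E'$ there is a shortcut of size at most $D$ from $E$ to $E'$. If $j\in C\setminus K_i(C)$, then $i$ refutes $j$ along a cycle at $C$ of size $O(n^2(D+1))$.*

*Proof.* Let $\mathcal E=\{E: C\leadsto E\leadsto C\}$. For $E\in\mathcal E$, choose shortcuts $p_E$ from $C$ to $E$ and $q_E$ from $E$ to $C$, of size at most $D$, with $p_C$ empty. They act as bijections between these sets.

The *basic cycles* are the words $p_Eq_E$ and $p_E\,a\,q_{E\cdot a}$, where $a$ is lossless at $E$ and $E,E\cdot a\in\mathcal E$. Let $G$ be the group of permutations of $C$ that they generate.

We claim that every prefix $u$ of a lossless cycle at $C$ acts on $C$ as some $g\in G$ followed by $p_{C\cdot u}$. This holds for the empty word. The induction step follows from the identity
$$p_E\,a=(p_E\,a\,q_{E'})\,(p_{E'}q_{E'})^{-1}\,p_{E'},\qquad E'=E\cdot a,$$
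between maps on $C$, composed from left to right.

Now let $ua$ be a prefix of a lossless cycle at whose last step $i$ refutes $j$. Put $E=C\cdot u$, and take the element $g$ that the claim gives for $u$. As $G$ is finite, the basic cycles generate it as a monoid. The orbit of $(i,j)$ has at most $n^2$ pairs. Hence some product $v$ of fewer than $n^2$ basic cycles moves $i$ and $j$ as $g$ does. The word $v\,p_E$ then moves them as $u$ does, and $v\,p_E\,a\,q_{E\cdot a}$ is the required cycle. □

## 5 Complexity

For DET-POMDPs, Bonet [4] established that

- PEF is NP-complete for polynomial diameter (his Theorem 4 and Corollary 5), and
- PEF is in NP when all actions are permutations without preconditions (his Theorem 8, with a proof sketched for unobservable models).

Our main theorem contains the first statement by Lemma 1, and the second by Sect. 5.4. Bounds on diameters are promises: membership is claimed for every fixed polynomial bound, and hardness for some fixed polynomial bound.

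**Theorem 5.** *Fix any sensor $W$, and consider models with deterministic actions and sensor $W$. For polynomial diameter, PEF is NP-complete in the following cases and PSPACE-complete in all others:*

*(a) under minmax, when $W$ is separated;*

*(b) under minexp, when $W$ is separated and unnested;*

*(c) under limit, when $W$ is separated and strongly unnested.*

*Moreover:*

*(d) For polynomial uniform compressed diameter, PEF under limit is NP-complete if $W$ is separated, and PSPACE-complete otherwise.*

*All upper bounds hold when $W$ is part of the input. The NP bounds in (a)–(c) require only polynomial compressed diameter, and the PSPACE bounds require no diameter assumption.*

**Theorem 6.** *Fix any sensor $W$, and consider models with stochastic actions, sensor $W$ and polynomial diameter.*

*(a) Under minmax, PEF is NP-complete if $W$ is full, PSPACE-complete if $W$ has a blank but is not full, and EXPTIME-complete if $W$ has no blank.*

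*(b) Under minexp, PEF is PSPACE-complete if $W$ is full, and EXPTIME-complete otherwise.*

*(c) Under limit, PEF is undecidable.*

### 5.1 Upper Bounds for Deterministic Actions

**Membership in PSPACE.** The relations $B\leadsto C$ and $j\notin K_i(C)$ can be tested by guessing a word one letter at a time. It suffices to store the current set, the positions of two states, and whether a refutation has occurred. By Savitch's theorem both relations are in PSPACE.

Theorem 3 then gives a recursive algorithm that enumerates $C$ and calls itself only on smaller sets. The recursion has depth at most $n$, so the space is polynomial. A recursion on shrinking supports is also used in [8, 17].

**Membership in NP.** We first treat (a), (b) and (d). Words are given by straight-line programs, as in the certificates of [10]. If $\sup(b_0)\subseteq T$ we accept.

Otherwise, a certificate is a tree labeled by live sets, with root $\sup(b_0)\setminus T$. A node $B$ carries a shortcut to a live set $C$, together with one of the following:

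1. an action $a$ applicable at $C$, such that each nonempty $C[a,o]$ is contained in the label of a child;
2. a partition of $C$ into the labels of the children and, for each ordered pair $(i,j)$ from different blocks, a cycle at $C$ along which $i$ refutes $j$.

By Lemma 2 and induction from the leaves, the root of a certificate is solvable.

A certificate can be checked in polynomial time. For each line of a program, compute the partial map that it induces on $S$ and the pairs $(i,j)$ such that $i$ refutes $j$ along it. The maps compose. When $uv$ is applicable at $\{i,j\}$, state $i$ refutes $j$ along $uv$ exactly when it does so along $u$, or $i\cdot u$ refutes $j\cdot u$ along $v$.

It remains to build a small certificate when the root is solvable. At a solvable node $B$, take the set $C$ given by Theorem 3.

In case (I), the children are the distinct nonempty sets $C[a,o]$ for which $X_o$ is a maximal cell. Every nonempty $C[a,o']$ lies in one of them. They are pairwise disjoint because $W$ is separated.

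Case (II) does not occur under minmax. Under limit, two signals fail to refute each other exactly when their rows are equal. Under minexp with an unnested sensor, $x$ fails to refute $x'$ exactly when their ranges are equal. In both cases "$j\in K_i(C)$" is therefore an equivalence relation on $C$, and we take its classes as the children.

Each child is solvable and smaller than $B$, and the cardinalities of the children sum to at most $|B|$. The tree thus has at most $n$ levels, each with at most $n$ nodes. In (d), the hypothesis and Lemma 4 give polynomial size for all shortcuts and cycles.

The same conclusion holds in (a) and (b) once we know that all labels are reachable. Reachability passes from $B$ to $C$ and to the nonempty sets $C[a,o]$. For $K_i(C)$ under minexp, build the word $z$ of Lemma 2 from lossless cycles, so that $z$ is itself a lossless cycle. Repeat $z$ with true state $i$. No state of $K_i(C)$ is ever eliminated. With positive probability, all other states of $C$ are eliminated within $n$ repetitions. Hence $K_i(C)$ is reachable.

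Finally, in (c), refutation between signals means the same under limit as under minexp. By Theorem 3 and induction on cardinality, the two criteria have the same solvable sets. The NP bound in (c) therefore follows from (b).

### 5.2 Lower Bounds for Deterministic Actions

The reduction from SAT in [4, Theorem 4] produces unobservable models that are acyclic apart from self-loops. Let every state emit the same signal. Then no signal that occurs refutes another, so the three criteria agree by Theorem 3, and the observations are useless. This gives NP-hardness for every sensor. Acyclic models also satisfy the hypothesis of (d), by Theorem 9 below.

For the remaining bounds we simulate Turing machines with sets of states, following a line that goes back to [12, 14, 16]. The task specific to our setting is to make a prescribed sensor generate the universal choices. We use that alternating polynomial time is PSPACE and alternating polynomial space is EXPTIME [6].

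**Machines.** Fix an alternating machine that uses polynomial space and halts on every branch, and fix an input. Assume that each universal configuration has two successors, numbered 0 and 1.

A configuration has $m$ registers. One holds the control state and head position, and the others hold the tape symbols. We identify a configuration $\gamma$ with its set of *tokens* $\{(k,\gamma_k):1\le k\le m\}$.

Each transition and head position define a *rule*, which is a partial map on tokens. On the control register and the scanned cell, the rule is defined only at the matching values, and it updates them. It fixes the tokens of all other registers. One more rule, *accept*, is defined on accepting control tokens and on all tape tokens, and sends them to the goal. A rule is *enabled* at $\gamma$ if it is defined on every token of $\gamma$.

For $v\in\{0,1\}$, let $\Delta_v$ consist of *accept*, the existential rules, and the universal rules numbered $v$. Call $\gamma$ *good* if the machine accepts from it. Then:

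$(**)$ *$\gamma$ is good if and only if, for each $v$, some rule of $\Delta_v$ is enabled at $\gamma$ and either is* accept *or leads to a good configuration.*

The *bare model* of a deterministic machine has the tokens and a goal as states, and the rules as actions. It emits one fixed signal, and starts uniformly on the initial configuration. If the machine accepts, the bare model is solvable under every criterion. Otherwise the goal cannot be entered without using a rule that is not enabled, and the first such use fails with probability at least $1/m$. The model is then solvable under no criterion.

**Rounds.** An alternating machine is simulated in rounds. A state is the goal, a token, or a token with a *label* from a finite set $Z$. Certain subsets of $Z$ are *guards*, and each guard has a bit.

The action *open* applies to unlabeled tokens and attaches a label. For a guard $Y$ with bit $v$ and a rule $r\in\Delta_v$, the action *close*$(Y,r)$ applies when the label is in $Y$ and $r$ is defined on the token. It removes the label and applies $r$. Unless stated otherwise, actions emit one fixed signal. The agent learns about the label through one of two probes.

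*Single probe.* This requires observations $o_0,o_1$ with distinct maximal cells. Take $Z=X$, and let *open* emit the label that it attaches. The guards are the maximal cells. The guard $X_{o_0}$ has bit 0 and all others have bit 1. If $X_{o_0}$ and $X_{o_1}$ intersect, we designate a common element as the *neutral* label.

*Repeated probe.* This requires signals $x,x'$ with $O_{x'}\not\subseteq O_x$. Take $Z=\{0,1,*\}$. Add two tests $\tau_0,\tau_1$, which apply to labeled tokens and leave them unchanged. Under $\tau_v$, label $1-v$ emits $x$ and the other two labels emit $x'$. The guards are the sets $\{v,*\}$, with bit $v$. If $O_x\subsetneq O_{x'}$, we designate $*$ as the *neutral* label.

There are also two ways to attach labels. In both, the initial belief is uniform on the initial tokens.

*Stochastic version.* The action *open* draws a label uniformly from $Z$. The initial tokens are those of the initial configuration.

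*Deterministic version.* This requires a neutral label, and a polynomial bound $H$ such that the machine halts in fewer than $H$ steps. States also carry a round number, initially 1, which *close* increments. In round $H$ only the rule *accept* may be used.

We add to the initial tokens a *marker* $\langle t,z\rangle$ for each $1\le t\le H$ and $z\in Z$. Rules fix the markers, except that *accept* sends them to the goal. In round $t$, *open* gives label $z$ to marker $\langle t,z\rangle$, and gives the neutral label to all tokens that are not markers of round $t$.

**Lemma 7.** *In either version and with either probe, the model is solvable under minexp if and only if the machine accepts. With the single probe, the same holds under minmax and limit.*

*Proof.* Suppose that the machine accepts. The agent maintains a good configuration $\gamma$ such that the true token is in $\gamma$ or is a marker. In each round it opens, and then finds a guard that certainly contains the true label.

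With the single probe, it takes a maximal cell that contains the cell of the observation. With the repeated probe, it alternates the tests until some $\tau_v$ gives an observation in $O_{x'}\setminus O_x$. The label is then in $\{v,*\}$. Every label emits $x'$ under at least one test, so the expected wait is bounded by a constant.

The agent closes the round with this guard and a rule supplied by $(**)$. The number of rounds is bounded because the machine halts. Thus the expected time is finite.

Conversely, fix a policy of finite expected cost. Consider a history of positive probability that ends between rounds. Say that it *represents* $\gamma$ if its support contains all tokens of $\gamma$ and, in the deterministic version, all markers of the rounds still to be played. The empty history represents the initial configuration. We show that every represented $\gamma$ is good, by induction on the height of its computation tree.

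Fix $v$. The next action must be *open*, and every label can result from it. We extend the history to one after which the policy closes with bit $v$.

With the single probe, let the observation be $o_v$. Exactly the states with labels in $X_{o_v}$ remain possible, and all these labels occur. The next guard must contain $X_{o_v}$, so by maximality it equals $X_{o_v}$ and has bit $v$. The neutral label, if there is one, is among those that remain.

With the repeated probe, condition on the true label being $v$. The policy stops testing almost surely, so it closes after some finite sequence of tests and observations that is possible for label $v$. All states with label $v$ remain possible, and so the guard is $\{v,*\}$. If $*$ is neutral, the states with label $*$ remain possible too, because they emit $x'$ and every test observation lies in $O_{x'}$.

In all cases, each token of $\gamma$ and each marker of a later round remains possible with some label. Hence the rule used belongs to $\Delta_v$ and is enabled at $\gamma$. Either it is *accept*, or the extended history represents the next configuration, which is good by induction. Since $v$ was arbitrary, $\gamma$ is good by $(**)$.

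It remains to treat the other criteria for the single probe. If the machine accepts, the policy above takes a bounded number of steps, so the model is solvable under all three. If it rejects, let $N$ bound the length of its computations. The induction above only used that the policy never fails during the first $N+1$ rounds. So every policy fails with positive probability in those rounds. Policies have finitely many restrictions to these $2(N+1)$ steps, so the failure probability is bounded away from zero. The model is then solvable under no criterion. □

We can now finish the proof of Theorem 5. The deterministic version is acyclic apart from self-loops. A test that preserves the cardinality of the support does not change it, so the diameter is at most $2H$.

If $W$ is not separated, there is a single probe with a neutral label. Lemma 7 gives PSPACE-hardness in (a)–(d).

If $W$ is not unnested, there is a repeated probe with a neutral label. This gives the remaining case of (b).

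If $W$ is not strongly unnested, take signals $x,x'$ with different rows and $O_x\subseteq O_{x'}$. Start from the bare model of a deterministic polynomial-space machine. Add to its initial support a new state $\beta$ at which no rule applies. Add an action *quit*, which applies to no token and sends $\beta$ to the goal. Add also an action *test*, which fixes every state and makes tokens emit $x$ and $\beta$ emit $x'$.

Only *test* applies to the initial support, and it never eliminates $\beta$. The only other supports that can be reached are $\{\beta\}$ and the goal, so the diameter is at most 1. If the machine accepts, the model is solvable under limit by Lemma 2(c). If it rejects, the initial configuration is an unsolvable subset, as in the bare model. This gives the remaining case of (c). □

### 5.3 Stochastic Actions

With stochastic actions, the diameter assumption is no help unless the sensor is full.

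**Lemma 8.** *If $W$ is not full, a model with sensor $W$ can be transformed in polynomial time into one with the same sensor, diameter at most $n+2$, and the same answers under minmax and minexp.*

*Proof.* Choose $x,x',o$ with $W(x,o)=0<W(x',o)$. Add a non-goal state $\bot$ that every action fixes, and a copy of each original non-goal state. Let $U$ consist of the copies, the goals and $\bot$, so that $|U|=n+1$. The old actions do not apply to copies. Add the following actions:

- *scatter* sends each state outside $T\cup\{\bot\}$ uniformly into $U$;
- *drop*$_j$, for $j\in U$, applies exactly on $U$, fixes the state, and makes $j$ emit $x$;
- *restore* applies exactly on $U$ and sends each copy to its original.

All other new signals are $x'$.

While an original non-goal state is possible, *drop* and *restore* are inapplicable, and *scatter* may lead to $\bot$. A policy of finite cost thus gains nothing from the new actions.

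Every reachable support is a subset of $U$ or the image of one under *restore*. From a support not contained in $T\cup\{\bot\}$, any of these is reached by one *scatter*, at most $n$ drops with observation $o$, and at most one *restore*. From a subset of $T\cup\{\bot\}$, only its own subsets can be reached. □

*Proof of Theorem 6(a).* The problem is AND/OR reachability on the support graph, so it is in EXPTIME. If $W$ has no blank, it has two distinct maximal cells. Hardness then follows from the stochastic version of the single probe and Lemmas 7 and 8.

If $W$ has a blank, a policy must succeed when all observations are that blank. Solvability then means that one applicable word takes the whole initial support into $T$. This can be tested in nondeterministic polynomial space. When $W$ is not full, PSPACE-hardness follows from the bare model and Lemma 8.

When $W$ is full we always have $b_a^o=b_a$. By Lemma 1(a) the word can be taken of polynomial length, so the problem is in NP. It is NP-hard by Theorem 5. □

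*Proof of Theorem 6(b).* We recall the standard argument for the EXPTIME bound [2, 7]. Given a family of supports, call an action *allowed* at $b$ if it is applicable and all nonempty $b_a^o$ are in the family. Call the family *viable* if, from each member $b$ and each true state $i\in b$, allowed actions can reach $T$ with positive probability.

The supports met by a policy of finite expected cost form a viable family. Conversely, let $\sup(b_0)$ belong to a viable family, and choose allowed actions uniformly at random. The pairs of true state and support form a finite Markov chain in which $T$ can always be reached. The expected time is thus finite, and by averaging it remains finite for some fixed outcome of the random choices. The largest viable family is found in exponential time by repeatedly deleting supports that violate the condition.

If $W$ is not full, a repeated probe exists. Its stochastic version and Lemmas 7 and 8 give EXPTIME-hardness.

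Now let $W$ be full, so that the actions alone determine the support. We claim that the model is solvable exactly when some reachable $b$ has the following property: for each $i\in b$, some applicable word returns the support to $b$ and takes $i$ to $T$ with positive probability.

For necessity, take a viable family containing $\sup(b_0)$, and choose $b$ in a bottom strongly connected component reachable by allowed actions. Any path of allowed actions from $b$ can be extended back to $b$. For sufficiency, the supports on a path to $b$ and along these words form a viable family. The property can be tested by guessing the words one letter at a time, so the problem is in PSPACE.

For hardness, modify the bare model as follows. Add the goal and three new states, *source*, *clean* and *dirty*, to the initial support. All actions apply to the new states.

- Rules fix *clean* and *dirty*, except that *accept* sends *clean* to the goal. The rule *accept* now fixes the tokens on which it is defined.
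- An action *write*$(k,\sigma)$ sets register $k$ to $\sigma$, and sends *clean* and *dirty* to *dirty*.
- An action *reset* restores the initial value of every register, and sends *clean* and *dirty* to *clean*.
- Under every action, *source* moves uniformly to one of the three new states or the goal. A token goes to the goal with probability $1/2$, and otherwise moves as described.

Each reachable support consists of one token per register, the three new states and the goal. Any two such supports are joined by $m$ writes, so the diameter is at most $m$.

If the machine accepts, repeat *reset*, the accepting computation and *accept*. Each repetition succeeds with probability at least $1/4$. Conversely, *dirty* can reach the goal only if its last *reset* is followed by rules alone, ending in *accept*. A policy of finite cost uses only enabled rules, so the machine accepts. □

*Proof of Theorem 6(c).* It is undecidable whether a probabilistic finite automaton accepts words with probability arbitrarily close to one [11]. Given an automaton with states $Q$ and initial state $q_0$, add a goal and a state *source*. The actions are the letters, a *reset* that sends $Q$ to $q_0$, and a *stop* that sends accepting states to the goal and applies to no other non-goal state. Under letters and *reset*, the state *source* moves uniformly into $Q\cup\{\textit{source}\}$. Start uniformly on this set and use one fixed signal. Only the initial support is reachable, so the diameter is zero.

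Playing many resets, then a word $w$, then *stop* succeeds with probability as close as desired to the acceptance probability of $w$. Conversely, observations are independent of the state, so a policy is a mixture of action sequences. From $q_0$, a sequence succeeds with the acceptance probability of the word that precedes its first *stop* and follows the last earlier *reset*, if any. Hence the model is solvable exactly when the automaton accepts words with probability arbitrarily close to one. □

### 5.4 Permutation Groups and Compressed Diameter

We end with a condition, checkable in polynomial time, that bounds the uniform compressed diameter. Call a deterministic action $a$ *progressive* if, for each state $i$ at which it applies, either $i\cdot a=i$ or no word leads from $i\cdot a$ back to $i$.

**Theorem 9.** *If every action is progressive or is a permutation of $S$ without preconditions, then the uniform compressed diameter is polynomial in $n$.*

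*Proof.* Babai and Szemerédi [1] showed that each element of a finite group $G$ can be obtained from any generating set by $O(\log^2|G|)$ products and inversions of elements already obtained. An inversion is a $(|G|-1)$-th power, and costs $O(\log|G|)$ products. So every element of the group generated by the permutation actions is induced by a word of size $O((n\log n)^3)$.

Take a lossless word from $B$ to $C$, and delete the letters that fix the current set pointwise. Each remaining progressive letter moves at least one of the $|B|$ trajectories out of a strongly connected component of the transition graph. There are therefore fewer than $n^2$ such letters. The segments between them consist of permutations. Replacing each segment by a small word for the same permutation gives a shortcut of polynomial size. □

**Corollary 10.** *For the models of Theorem 9 with a fixed sensor $W$, PEF under minmax or limit is NP-complete if $W$ is separated. Under minexp it is NP-complete if $W$ is separated and unnested. In all other cases it is PSPACE-complete.*

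*Proof.* The upper bounds follow from Theorems 5 and 9. The hard instances for parts (a), (b) and (d) of Theorem 5 have only progressive actions. □

This class contains the acyclic models and the permutation models of [4], and lets the two kinds of actions be interleaved. Its ordinary diameter can be super-polynomial, since a single permutation can have super-polynomial order.

## 6 Discussion

Membership in NP for models of polynomial diameter does not require exact observations. It requires that the information gained by the agent can be organized into disjoint cases. Separation guarantees this for a single observation, and the absence of nested ranges guarantees it for an experiment repeated until it gives certainty. When the condition relevant to the criterion fails, one fixed sensor already simulates alternation.

One consequence is that different kinds of unreliability have different costs. Under minexp, a test that reports its failures keeps the problem in NP, while a test that reports them as negative answers makes it PSPACE-complete. In acyclic models, accepting an arbitrarily small probability of failure brings the second problem back into NP.

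Our results concern the existence of policies and not their optimal cost. A classification of sensors for a given bound on the expected cost, or on the probability of success, is left open.
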